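# Variational inequalities with values close to the predual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domokos and Kolumbán solved pseudomonotone, hemicontinuous variational inequalities on weak\* compact convex subsets of a dual space $X^*$, for mappings with values in $X$. We ask what remains when the values lie in $X^{**}$, within distance $\varepsilon$ of $X$. For monotone, hemicontinuous mappings on the probability measures of a compact space, the best bound that can be guaranteed for the gap is exactly $2\varepsilon$ times the Cantor–Bendixson height of the space. On the probability measures of $[0,1]$, and on a suitable weak\* compact convex subset of $L^\infty$, nothing remains: for every $\varepsilon>0$ there is a continuous monotone example whose gap is almost the largest possible at every point. For pseudomonotone mappings with a fixed Lipschitz constant we obtain a bound of order $\varepsilon\ln(1/\varepsilon)$. This bound also allows an error $\varepsilon$ in the monotonicity, and in that wider class its order is optimal.

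**Key words:** variational inequalities, monotonicity, nonreflexive Banach spaces, approximate solutions, Cantor–Bendixson height

## 1. Introduction

Let $X$ be a real Banach space, regarded as a subspace of $X^{**}$. Let $K\subset X^*$ be a nonempty, convex, weak\* compact set of diameter $D$, and let $T:K\to X^{**}$. We consider the problem

$$\begin{cases}\text{Find } f_0\in K \text{ such that}\\ \langle g-f_0,T(f_0)\rangle\ge 0,\quad \forall g\in K.\end{cases}\tag{VI}$$

Unless another topology is named, continuity and Lipschitz conditions refer to the norms.

DEFINITION 1.1. Let $\sigma\ge0$. The mapping $T$ is *$\sigma$-monotone* (cf. [11]) if
$$\langle g-f,T(g)-T(f)\rangle\ge-\sigma\|g-f\|,\quad\forall f,g\in K.$$
It is *$\sigma$-pseudomonotone* if it has the weaker property
$$\langle g-f,T(f)\rangle\ge0\ \Rightarrow\ \langle g-f,T(g)\rangle\ge-\sigma\|g-f\|.$$
For $\sigma=0$ we say *monotone* and *pseudomonotone*. The mapping is *hemicontinuous* if $t\mapsto\langle g-f,T(f+t(g-f))\rangle$ is continuous at $0^+$ for all $f,g\in K$.

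Following work of Chang, Lee and Chen [5], Domokos and Kolumbán treated nonreflexive spaces by requiring that $T$ take its values in the predual. Their model case is $T:L^\infty\to L^1$. For compact $K$, the scalar case of their existence theorem reads as follows.

THEOREM 1.1. [6] *If $T$ is pseudomonotone and hemicontinuous, and $T(K)\subset X$, then (VI) has a solution.*

We study how far the condition $T(K)\subset X$ can be relaxed. Exact solutions are lost at once: take for $T$ a small constant functional which does not attain its minimum on $K$. The question therefore concerns approximate solutions.

DEFINITION 1.2. The *gap* of $T$ at $f$, the *least gap* of $T$, and the *distance of $T$ from the predual* are
$$\gamma_T(f)=\sup_{g\in K}\langle f-g,T(f)\rangle,\qquad \gamma(T)=\inf_{f\in K}\gamma_T(f),\qquad d(T)=\sup_{f\in K}\operatorname{dist}(T(f),X).$$

We always have $0\le\gamma_T(f)\le D\|T(f)\|$, and $f$ solves (VI) exactly when $\gamma_T(f)=0$.

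REMARK 1.1. There are good reasons to expect an estimate $\gamma(T)\le CD\,d(T)$ for continuous monotone $T$, with an absolute constant $C$. If $T$ is uniformly within $\varepsilon$ of a mapping covered by Theorem 1.1, then $\gamma(T)\le D\varepsilon$. The Minty form of (VI) can always be solved with error $D\,d(T)$ (Lemma 2.1). The compactness theorems of Krein and James also have quantitative versions of this kind [7, 4].

Gossez [9] showed that monotone problems in $\ell^1$ can lack approximate solutions. This does not refute the estimate, because rescaling an example changes $\gamma(T)$ and $d(T)$ by the same factor.

Our main result is that the estimate is false, and that no function of $d(T)$ tending to zero can replace its right-hand side. We know of no earlier work on the dependence of $\gamma(T)$ on $d(T)$.

Section 2 gives a positive result under a uniform modulus of hemicontinuity (Theorem 2.1). For Lipschitz mappings, it improves the order $\sqrt{\varepsilon}$ given by the usual Minty argument to $\varepsilon\ln(1/\varepsilon)$, where $\varepsilon=d(T)+\sigma$.

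Section 3 contains the main construction. For monotone, hemicontinuous mappings on the probability measures of a compact space, we find the exact worst value of $\gamma(T)$ for a given bound on $d(T)$ (Theorem 3.1). We then exhibit a set $K\subset L^\infty$ of diameter $2$ which carries, for every $\varepsilon>0$, a continuous monotone mapping with
$$\|T(f)\|\le1\ \ \forall f\in K,\qquad d(T)\le\varepsilon,\qquad\gamma(T)\ge2-\varepsilon.$$

Section 4 shows that the logarithm of Section 2 is necessary for $\sigma$-monotone mappings.

## 2. Approximate solvability of VI

We keep the setting of (VI) and assume $d(T)<\infty$. The first lemma records what the KKM argument of [6] gives here.

LEMMA 2.1. *Let $T$ be $\sigma$-pseudomonotone. There is $f_0\in K$ such that, for every $g\in K$:*

(i) $\langle f_0-g,T(g)\rangle\le(\sigma+d(T))D$;

(ii) $\langle f_0-g,T(g)\rangle\le\sigma D$, *if the functional $T(g)$ is weak\* lower semicontinuous on $K$.*

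*Proof.* Put $T_1(g)=\{f\in K:\langle g-f,T(f)\rangle\ge0\}$. If $f=\sum\lambda_ig_i$ is a convex combination, then $\sum\lambda_i\langle g_i-f,T(f)\rangle=0$, so $f$ belongs to some $T_1(g_i)$. By Ky Fan's lemma [8], the weak\* closures of the sets $T_1(g)$ have a common point $f_0$.

Fix $g$ and a net $(f_i)\subset T_1(g)$ converging weak\* to $f_0$. Then $\langle f_i-g,T(g)\rangle\le\sigma D$, which gives (ii). For every $x\in X$,
$$\langle f_0-g,T(g)\rangle\le\sigma D+\langle f_0-f_i,x\rangle+D\|T(g)-x\|.$$
Passing to the limit and taking the infimum over $x$ gives (i). ∎

DEFINITION 2.1. The *modulus of hemicontinuity* of $T$ is
$$m_T(r)=\sup_{f,z\in K}\langle z-f,\,T(f+r(z-f))-T(f)\rangle,\qquad 0<r<1.$$

Put $\eta=(\sigma+d(T))D$. Taking $g=f_0+r(z-f_0)$ in (i) yields $\gamma(T)\le\eta/r+m_T(r)$. This is the standard passage from approximate Minty solutions to approximate solutions, and for Lipschitz mappings it loses a square root; see, for example, [2, Proposition 3.5].

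We replace $1/r$ by a logarithm by shrinking $K$ in many small steps. The procedure is akin to the successive convex combinations of Simons [13] and to recursive regularization in optimization [1].

THEOREM 2.1. *If $T$ is $\sigma$-pseudomonotone, then for every $r\in(0,1)$*
$$\gamma(T)\le(\sigma+d(T))\,D\left(1+\ln\frac1r\right)+m_T(r).$$

*Proof.* Fix $n\ge1$ and put $t=r^{1/n}$ and $K_0=K$. Suppose that $K_k\subset K$ is convex and weak\* compact, with diameter $t^kD$. Lemma 2.1, applied on $K_k$, gives $f_k\in K_k$ with
$$\langle f_k-g,T(g)\rangle\le\eta t^k,\quad\forall g\in K_k.\tag{2.1}$$
Put $K_{k+1}=(1-t)f_k+tK_k\subset K_k$ and continue. The point
$$f=\frac{1-t}{1-r}\sum_{k=0}^{n-1}t^{n-1-k}f_k$$
is a convex combination of the $f_k$, so it belongs to $K$.

Let $z\in K$. Define $z_0=z$ and $z_{k+1}=(1-t)f_k+tz_k$, and put $g=z_n$. Then $g=f+r(z-f)$, and $g\in K_k$ for all $k\le n$. By (2.1), the numbers $p_k=\langle g-z_k,T(g)\rangle$ satisfy $p_{k+1}\ge tp_k-(1-t)\eta t^k$. Equivalently,
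$$\frac{p_k}{t^k}\le\frac{p_{k+1}}{t^{k+1}}+\eta\,(t^{-1}-1).$$
Since $p_n=0$, we obtain
$$(1-r)\langle f-z,T(g)\rangle=p_0\le\eta\,n(r^{-1/n}-1).$$
Also $\langle f-z,T(f)\rangle\le\langle f-z,T(g)\rangle+m_T(r)$. As $f$ does not depend on $z$,
$$\gamma(T)\le\eta\,\frac{n(r^{-1/n}-1)}{1-r}+m_T(r).$$
Let $n\to\infty$ and use the inequality $\frac{\ln(1/r)}{1-r}\le1+\ln\frac1r$. ∎

COROLLARY 2.1. *Let $T$ be $\sigma$-pseudomonotone and $L$-Lipschitz, and suppose that $\varepsilon=\sigma+d(T)$ satisfies $0<\varepsilon<LD$. Then*
$$\gamma(T)\le\varepsilon D\left(2+\ln\frac{LD}{\varepsilon}\right).$$

*Proof.* We have $m_T(r)\le LD^2r$. Take $r=\varepsilon/(LD)$. ∎

## 3. The Cantor–Bendixson height and monotone variational inequalities

Let $\Omega$ be a nonempty compact Hausdorff space and $X=C(\Omega)$. Let $K=P(\Omega)$ be the set of Radon probability measures on $\Omega$. A bounded Borel function on $\Omega$ is an element of $X^{**}$, and its norm there is its supremum norm.

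DEFINITION 3.1. Put $\Omega^{(0)}=\Omega$, and let $\Omega^{(k+1)}$ be the set of nonisolated points of $\Omega^{(k)}$. The *height* of $\Omega$ is
$$\operatorname{ht}(\Omega)=\sup\{k\in\{0,1,2,\dots\}:\Omega^{(k)}\ne\emptyset\}.$$

The ordinal interval $[0,\omega^N]$ has height $N$. The spaces $[0,\omega^\omega]$ and $[0,1]$ have infinite height.

Write $\mathbb N=\{1,2,\dots\}$. For $N\ge1$, let $S_N$ be the tree of sequences in $\mathbb N$ of length at most $N$, including the empty sequence. We denote the length of $s$ by $|s|$, and the sequence $s$ followed by $n$ by $sn$.

LEMMA 3.1. *If $\operatorname{ht}(\Omega)\ge N$, there are continuous functions $\varphi_s:\Omega\to[0,1]$, $s\in S_N$, each attaining the value $1$, with the following property. For $|s|<N$, the sets $\{\varphi_{sn}>0\}$, $n\in\mathbb N$, are pairwise disjoint and contained in $\{\varphi_s=1\}$.*

*Proof.* We arrange inductively that $\varphi_s=1$ on an open neighbourhood $U_s$ of a point $p_s\in\Omega^{(N-|s|)}$. Start with $\varphi_\emptyset=1$ and $U_\emptyset=\Omega$.

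Let $|s|<N$. There is a point $p_{s1}\ne p_s$ in $U_s\cap\Omega^{(N-|s|-1)}$. Choose disjoint open sets $V_1\ni p_{s1}$ and $W_1\ni p_s$ inside $U_s$, repeat the choice inside $W_1$, and so on. This gives points $p_{sn}\in\Omega^{(N-|s|-1)}$ with pairwise disjoint open neighbourhoods $V_n\subset U_s$. Urysohn's lemma provides $\varphi_{sn}$ equal to $1$ near $p_{sn}$ and to $0$ outside $V_n$. ∎

In particular, $\varphi_s\varphi_t=0$ unless one of $s,t$ extends the other.

The building block of the construction is a truncated form of the tail operator $x\mapsto(\sum_{j\ge n}x_j)_n$ on $\ell^1$. The tail operator is a well-known relative of Gossez's operator [9, 14].

LEMMA 3.2. *Let $r>0$. For $a\in[0,1]$ and a nonnegative $x\in\ell^1$, put*
$$c_0=0,\qquad c_n=\Big(a-\frac1r\sum_{j\ge n}x_j\Big)^+\quad(n\ge1).$$
*Then $(c_n)$ is nondecreasing and tends to $a$. For two pairs $(a,x)$, let $\Delta$ denote the difference of corresponding quantities, and put $E=\sum_{n\ge1}(\Delta c_n-\Delta c_{n-1})^2$. Then $E\le4$, $(\Delta c_n)^2\le nE$, and*
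$$-\sum_{n\ge1}\Delta c_n\,\Delta x_n\ge\frac r2\big(E-(\Delta a)^2\big).$$

*Proof.* The first assertion is clear. It implies $\sum_n|\Delta c_n-\Delta c_{n-1}|\le2$, so $E\le4$. The Cauchy–Schwarz inequality gives $(\Delta c_n)^2\le nE$.

Since $x_n\ge0$, we have $c_n=(c_{n+1}-x_n/r)^+$ for $n\ge1$. The inequality $(u^+-v^+)^2\le(u^+-v^+)(u-v)$ therefore gives
$$(\Delta c_n)^2\le\Delta c_n(\Delta c_{n+1}-\Delta x_n/r).$$
Hence
$$-\Delta c_n\Delta x_n\ge r\,\Delta c_n(\Delta c_n-\Delta c_{n+1})=\frac r2\Big[(\Delta c_n)^2-(\Delta c_{n+1})^2+(\Delta c_{n+1}-\Delta c_n)^2\Big].$$
Sum over $n\ge1$, using $\Delta c_0=0$ and $\Delta c_n\to\Delta a$. ∎

We place one block at each node $s$ with $|s|<N$. A block with $a=1$ contributes almost $1$ to the gap, at the price of a jump of size $1$ where the children of $s$ accumulate. We switch off the blocks below $sn$ for all large $n$, with a threshold depending on the measure. The contributions to the gap then add up along a branch, while the jumps do not. The switching damages monotonicity, but the surplus $E$ of the parent blocks pays for the damage.

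PROPOSITION 3.1. *Let $N$ be an integer with $1\le N\le\operatorname{ht}(\Omega)$, and let $0<\delta<1/2$. There are lower semicontinuous functions $u_\mu:\Omega\to[0,N]$, $\mu\in P(\Omega)$, such that $T(\mu)=-u_\mu$ is locally Lipschitz and monotone, and*
$$d(T)\le\frac12,\qquad\gamma(T)\ge N-2\delta(N+1).$$

*Proof.* Take the functions of Lemma 3.1. Define
$$r_\emptyset=\delta,\qquad r_{sn}=\frac{\delta^2}{n\,2^{n+2}}\,r_s,\qquad\theta(v)=\min\{1,(v/\delta-1)^+\}.$$
Then $\sum_sr_s\le2\delta$. The function $\theta$ is $\delta^{-1}$-Lipschitz, vanishes for $v\le\delta$, and equals $1$ for $v\ge2\delta$.

For $\mu\in P(\Omega)$, put $x_s=\int\varphi_s\,d\mu$ and $a_\emptyset=1$. For $|s|<N$ and $n\ge1$, define recursively
$$c_{s,0}=0,\qquad c_{s,n}=\Big(a_s-\frac1{r_s}\sum_{j\ge n}x_{sj}\Big)^+,\qquad a_{sn}=\theta(a_s-c_{s,n-1}).\tag{3.1}$$
These numbers depend on $\mu$ and belong to $[0,1]$. Set
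$$u_\mu=\sum_{|s|<N}\ \sum_{n\ge1}c_{s,n}\,\varphi_{sn}.$$
The terms are continuous and nonnegative, and at each point at most $N$ of them are nonzero. Thus $u_\mu$ is lower semicontinuous, with values in $[0,N]$.

*Step 1: $T$ is locally Lipschitz and $d(T)\le1/2$.* Fix $\mu_0$. For each $s$ with $|s|<N$, choose $n(s)\ge1$ such that
$$\sum_{j\ge n(s)}x_{sj}<\delta r_s\tag{3.2}$$
at $\mu=\mu_0$. Define a finite tree $F$ by declaring that $\emptyset\in F$, and that $sn\in F$ if and only if $s\in F$ and $n\le n(s)$.

Every tail sum in (3.1) is a $1$-Lipschitz function of $\mu$, because $0\le\sum_{j\ge n}\varphi_{sj}\le1$. Hence the finitely many inequalities (3.2) with $s\in F$ hold on a neighbourhood $U$ of $\mu_0$.

Let $\mu\in U$. If $s\in F$, $|s|<N$ and $n>n(s)$, then $a_s-c_{s,n-1}<\delta$, so $a_{sn}=0$. Moreover, $a_t=0$ implies $c_{t,n}=a_{tn}=0$ for all $n$. Consequently $a_t=0$ for all $t\notin F$, and
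$$u_\mu=\sum_{s\in F,\ |s|<N}\ \sum_{n\ge1}c_{s,n}\varphi_{sn},\qquad\mu\in U.\tag{3.3}$$

By induction on $|s|$, each $a_s$ is Lipschitz in $\mu$, and each $c_{s,n}$ is Lipschitz with a constant independent of $n$. The sets $\{\varphi_{sn}>0\}$, $n\ge1$, are disjoint, so each inner sum in (3.3) is Lipschitz in the supremum norm. Thus $T$ is Lipschitz on $U$.

The terms of (3.3) with $sn\in F$ are finite in number, so their sum $w$ is continuous on $\Omega$. Among the remaining indices $sn$, none extends another, since all their proper initial segments belong to $F$. It follows that $0\le u_\mu-w\le1$. Therefore $\|u_\mu-(w+\frac12)\|\le\frac12$.

*Step 2: $T$ is monotone.* Let $\mu,\nu\in P(\Omega)$, and let $\Delta$ denote the value at $\mu$ minus the value at $\nu$. Put
$$A_s=(\Delta a_s)^2,\qquad E_s=\sum_{n\ge1}(\Delta c_{s,n}-\Delta c_{s,n-1})^2,$$
$$\mathcal A=\sum_{|s|<N}r_sA_s,\qquad\mathcal E=\sum_{|s|<N}r_sE_s.$$
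Both $\mathcal A$ and $\mathcal E$ are finite. Since $\sum_{t\ne\emptyset}x_t\le N$, the following series converges absolutely, and Lemma 3.2 gives
$$\langle\mu-\nu,T(\mu)-T(\nu)\rangle=-\sum_{|s|<N}\sum_{n\ge1}\Delta c_{s,n}\,\Delta x_{sn}\ge\frac12(\mathcal E-\mathcal A).\tag{3.4}$$
By (3.1) and Lemma 3.2,
$$A_{sn}\le\frac2{\delta^2}\big(A_s+(\Delta c_{s,n-1})^2\big)\le\frac{2n}{\delta^2}(A_s+E_s).$$
The choice of $r_{sn}$ now yields
$$\sum_{n\ge1}r_{sn}A_{sn}\le\frac12r_s(A_s+E_s).$$
Summing over $|s|<N$ and using $A_\emptyset=0$, we get $\mathcal A\le\frac12(\mathcal A+\mathcal E)$. Thus $\mathcal A\le\mathcal E$, and the right-hand side of (3.4) is nonnegative.

*Step 3: the gap.* For every $\mu$,
$$\gamma_T(\mu)=\sup_\Omega u_\mu-\int u_\mu\,d\mu.$$
Fix $s$ with $|s|<N$. If some $c_{s,n}$ is positive and $n_0$ is the first such index, then $\sum_{j\ge n_0}x_{sj}<r_s$. So in all cases $\sum_nc_{s,n}x_{sn}\le r_s$, and
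$$\int u_\mu\,d\mu\le\sum_sr_s\le2\delta.$$

Suppose that $a_s=1$ and $|s|<N$. Since $c_{s,n}\to1$, there is a first $n\ge1$ with $c_{s,n}>1-2\delta$. For this $n$ we have $a_s-c_{s,n-1}\ge2\delta$, so $a_{sn}=1$.

Starting from $a_\emptyset=1$ and making this choice $N$ times, we reach a sequence $t$ of length $N$. At a point where $\varphi_t=1$, we have $\varphi_s=1$ for every initial segment $s$ of $t$. At that point $u_\mu\ge N(1-2\delta)$. Hence $\gamma_T(\mu)\ge N(1-2\delta)-2\delta$. ∎

The next theorem shows that this construction is optimal on every compact space.

THEOREM 3.1. *Let $\Omega$ be a nonempty compact Hausdorff space and let $\varepsilon>0$. Then*
$$\sup_T\gamma(T)=2\varepsilon\operatorname{ht}(\Omega),$$
*where $T$ runs over the monotone, hemicontinuous mappings $P(\Omega)\to C(\Omega)^{**}$ with $d(T)\le\varepsilon$. The supremum is unchanged if $T$ is also required to be bounded and locally Lipschitz.*

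*Proof.* The lower bound is trivial for height $0$. Otherwise, multiply the mapping of Proposition 3.1 by $2\varepsilon$, let $\delta\to0$, and take the supremum over the integers $N\le\operatorname{ht}(\Omega)$.

For the upper bound, let $N=\operatorname{ht}(\Omega)$ be finite. The space $\Omega$ is the union of finitely many discrete Borel sets $\Omega^{(k)}\setminus\Omega^{(k+1)}$. Their compact subsets are finite, so every Radon measure on $\Omega$ is purely atomic. Thus $X^*=\ell^1(\Omega)$ and $X^{**}=\ell^\infty(\Omega)$.

We remove the jumps of $T(\mu)$ by means of a rank function, a device familiar from the study of differences of semicontinuous functions [10]. Put
$$\rho(p)=\max\{k:p\in\Omega^{(k)}\}\in\{0,\dots,N\}.$$
Each $p$ has a neighbourhood in which every other point $q$ satisfies $\rho(q)\le\rho(p)-1$. If $v\in\ell^\infty(\Omega)$ and $\operatorname{dist}(v,X)\le\varepsilon$, then $\liminf_{q\to p}v(q)\ge v(p)-2\varepsilon$. Hence $v-2\varepsilon\rho$ is lower semicontinuous on $\Omega$, and it defines a weak\* lower semicontinuous functional on $P(\Omega)$.

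The mapping $T'(\mu)=T(\mu)-2\varepsilon\rho$ is monotone and hemicontinuous. By Lemma 2.1(ii), there is $\mu_0$ with $\langle\nu-\mu_0,T'(\nu)\rangle\ge0$ for all $\nu\in P(\Omega)$. Replacing $\nu$ by $\mu_0+t(\nu-\mu_0)$, dividing by $t$ and letting $t\to0^+$, we obtain $\langle\nu-\mu_0,T'(\mu_0)\rangle\ge0$. Therefore
$$\gamma_T(\mu_0)\le2\varepsilon\sup_\nu\langle\mu_0-\nu,\rho\rangle\le2\varepsilon N.\qquad∎$$

COROLLARY 3.1. *Let $\Omega$ have infinite height. For every $\varepsilon\in(0,1)$ there is a locally Lipschitz, monotone $T:P(\Omega)\to C(\Omega)^{**}$ such that*
$$\|T(\mu)\|\le1\ \ \forall\mu,\qquad d(T)\le\varepsilon,\qquad\gamma(T)\ge2-\varepsilon.$$
*Every pseudomonotone, hemicontinuous $S:P(\Omega)\to C(\Omega)$ satisfies $\sup_\mu\|T(\mu)-S(\mu)\|\ge1-\varepsilon/2$.*

*Proof.* In Proposition 3.1 take $N\ge1/\varepsilon$ and $\delta=\varepsilon/8$, and put $T(\mu)=1-\frac2Nu_\mu$. Adding a constant function affects neither monotonicity nor the gap, so the three estimates follow. By Theorem 1.1, the problem for $S$ has a solution $\mu_0$, and then
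$$2-\varepsilon\le\gamma_T(\mu_0)\le2\|T(\mu_0)-S(\mu_0)\|.\qquad∎$$

Thus each value of $T$ is close to $X$, yet no mapping covered by Theorem 1.1 approximates $T$ appreciably better than the zero mapping does. For $\Omega=[0,\omega^\omega]$ this happens in the separable dual space $X^*=\ell^1$.

We now carry the construction over to the pair $L^\infty$, $L^1$ considered in [6]. There $\operatorname{dist}(T(f),L^1)$ is the norm of the purely finitely additive part of $T(f)$.

EXAMPLE 3.1. *Let $G\subset\mathbb R^n$ be a bounded domain and $X=L^1(G)$. There is a convex, weak\* compact set $K\subset L^\infty(G)$ of diameter $2$ with the following property. For every $\varepsilon>0$, some continuous monotone $\widetilde T:K\to L^\infty(G)^*$ satisfies*
$$\|\widetilde T(f)\|\le1\ \ \forall f\in K,\qquad d(\widetilde T)\le\varepsilon,\qquad\gamma(\widetilde T)\ge2-\varepsilon.$$

Choose disjoint sets $G_j\subset G$ of positive measure and a dense sequence $(v_j)$ in the unit ball of $C[0,1]$. Define
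$$Q:L^1(G)\to C[0,1],\qquad Qx=\sum_j\Big(\int_{G_j}x\Big)v_j.$$
Its adjoint $Q^*\mu=\sum_j\langle\mu,v_j\rangle1_{G_j}$ is a weak\* continuous isometry. Hence both $Q$ and $Q^{**}$ map the open unit ball onto the open unit ball. Put $K=Q^*(P([0,1]))$.

Fix $\alpha\in(0,1)$. We use the Bartle–Graves theorem in Michael's form [12, Proposition 7.2]: an operator between Banach spaces which maps the open unit ball onto the open unit ball has a continuous right inverse $B$ with $\|B(y)\|\le(1+\alpha)\|y\|$. Let $B_1$ and $B_2$ be such right inverses of $Q$ and $Q^{**}$.

Take $T$ from Corollary 3.1 on $P([0,1])$, with $d(T)<\alpha$ and $\gamma(T)\ge2-\alpha$. The norm-open sets $\{\mu:\|T(\mu)-v\|<\alpha\}$, $v\in C[0,1]$, cover $P([0,1])$. A subordinate partition of unity gives a continuous $S:P([0,1])\to C[0,1]$ with $\|T(\mu)-S(\mu)\|<\alpha$ for all $\mu$. With $\beta=(1+\alpha)(1+2\alpha)$, define
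$$\widetilde T(Q^*\mu)=\frac1\beta\Big[B_1(S(\mu))+B_2\big(T(\mu)-S(\mu)\big)\Big].$$

This mapping is continuous and bounded by $1$. Its first term belongs to $L^1(G)$, so $d(\widetilde T)\le\alpha$. For all $\mu,\nu\in P([0,1])$,
$$\langle Q^*\nu,\widetilde T(Q^*\mu)\rangle=\beta^{-1}\langle\nu,T(\mu)\rangle.$$
Thus $\widetilde T$ is monotone and $\gamma(\widetilde T)\ge(2-\alpha)/\beta$. It remains to take $\alpha$ small enough.

## 4. $\sigma$-monotone mappings

Corollary 3.1 shows that a bound on $\gamma(T)$ tending to zero with $d(T)$ needs an additional hypothesis, such as the Lipschitz bound of Corollary 2.1. We now show that the logarithm in that corollary cannot be removed when $\sigma>0$, even if $d(T)=0$.

Benyamini and Sternfeld [3] proved that the closed unit ball of every infinite-dimensional normed space admits a Lipschitz retraction onto its sphere. We use this in the following form.

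LEMMA 4.1. *There are $M>0$ and an $M$-Lipschitz mapping $R:\ell^2\to\ell^2$ such that, for all $u,v$,*
$$\|R(u)\|=1,\qquad\langle u,R(u)\rangle\ge-1,\qquad\langle u-v,R(u)-R(v)\rangle\ge-\min\{M\|u-v\|^2,4\}.$$

*Proof.* Let $R$ be the metric projection onto the unit ball followed by the retraction. If $\|u\|\ge1$, then $\langle u,R(u)\rangle=\|u\|$. If $\|u\|\le1$, then $\langle u,R(u)\rangle\ge-\|u\|$. In both cases $\langle u,R(u)\rangle\ge\max\{-1,\|u\|-2\}$. Hence
$$\langle u-v,R(u)-R(v)\rangle\ge(\|u\|-2)+(\|v\|-2)-\|u\|-\|v\|=-4.$$
The other lower bound follows from the Lipschitz condition. ∎

THEOREM 4.1. *Let $X=\ell^1(\ell^2)$, and let $K$ be the closed unit ball of $X^*=\ell^\infty(\ell^2)$. There is an absolute constant $c>0$ such that, for all $\sigma>0$ and $N\in\mathbb N$, some $\sigma$-monotone, $2^N\sigma$-Lipschitz mapping $T:K\to X$ satisfies*
$$\gamma(T)\ge c\,\sigma(N-1).$$

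For these data Corollary 2.1 gives $\gamma(T)\le2\sigma(2+(N+1)\ln2)$, so the two bounds have the same order as $N\to\infty$.

*Proof.* Put $c=1/(2M+8)$. For $f=(f_k)\in K$, define
$$T(f)=c\sigma\,\big(R(2f_1),R(4f_2),\dots,R(2^Nf_N),0,0,\dots\big).$$
Its Lipschitz constant is at most $c\sigma M2^{N+1}\le2^N\sigma$.

Let $\tau=\|f-g\|>0$. By Lemma 4.1,
$$\langle f-g,T(f)-T(g)\rangle\ge-c\sigma\sum_{k=1}^N\min\{M2^k\tau^2,\ 4\cdot2^{-k}\}.$$
The terms with $2^k\tau\le1$ sum to at most $2M\tau$, and the others sum to at most $8\tau$. So $T$ is $\sigma$-monotone. Finally, for every $f\in K$,
$$\gamma_T(f)=\|T(f)\|+\langle f,T(f)\rangle\ge c\sigma\Big(N-\sum_{k=1}^N2^{-k}\Big)\ge c\sigma(N-1).\qquad∎$$

REMARK 4.1. Two questions are not settled here. First, Theorem 4.1 uses $\sigma>0$, and the mappings of Proposition 3.1 are only shown to be locally Lipschitz. We therefore do not know whether the logarithm in Corollary 2.1 is needed when $\sigma=0$. Second, the set $K$ of Example 3.1 has empty interior, and we do not know whether it can be replaced by the unit ball of $L^\infty(G)$.
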